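# Finite-State Reward Translation on Continuous-Time MDPs Captures Exactly the Stopwatch Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) for a high-level objective usually begins with a reward translation. A finite automaton observes the environment, the learner resolves its nondeterminism, and its transitions supply rewards and discounts. For continuous-time Markov decision processes (CTMDPs), Falah, Guha, and Trivedi gave translations for two semantics of ω-regular specifications: satisfaction probability and long-run time in good states.

We determine all bounded Borel objectives that can be translated in this way, even when rewards and discounts may be tuned separately for each environment. Up to null sets, they are the *stopwatch objectives*. Such an objective is a discounted sum followed by the best long-run ratio that a deterministic automaton measures on a suffix of the behavior. Each of them has a single, exactly optimal reward scheme with one hyperparameter. As an application, a continuous utility of the time spent in good states is translatable exactly when it is a maximum of finitely many linear-fractional functions.

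## 1 Introduction

RL optimizes scalar rewards, so other objectives must be translated into rewards before they can be learned. *This paper identifies every bounded objective on CTMDPs that a finite automaton can translate into discounted rewards.*

**Reward Translation.** The standard recipe runs a finite automaton alongside the environment and tunes its rewards and discounts until reward-optimal schedules serve the intended objective. Hahn et al. (2019, 2020) and Bozkurt et al. (2020) did this for ω-regular objectives in discrete time.

Falah, Guha, and Trivedi (2023) carried the recipe to CTMDPs, where a Büchi automaton has two natural readings. The *satisfaction semantics* asks for the probability of acceptance, and the *expectation semantics* asks for the long-run fraction of time in accepting states. They used a different reward scheme for each. Are these two semantics instances of one, and what else can the recipe express?

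**Known Limits.** Gimbert and Zielonka (2007) obtained priority mean-payoff objectives as limits of multi-discounted ones. Our sufficiency proof builds on this idea. Alur et al. (2021) ruled out translations for particular objectives. Le et al. (2024) translated ω-regular objectives to average rewards with machines that grow with the environment. Abel et al. (2021), Bowling et al. (2023), and Subramani et al. (2023) study which preferences rewards can express.

The closest converse we know is due to Kozachinskiy (2021): a *continuous* payoff has positional optimal strategies in all MDPs exactly when it is multi-discounted. Continuity excludes both semantics above. We assume a reward translation in place of positionality, and we allow discontinuous objectives, memory, nondeterminism, and dense time.

**Contributions.**

1. We prove that every translatable objective is almost surely equal to a stopwatch objective. The main step is a determinization theorem for long-run ratios.
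2. We give one reward scheme for all stopwatch objectives. Hence arbitrary nondeterminism and full knowledge of the environment during tuning express no more than this scheme does.
3. We characterize the risk attitudes under which the expectation semantics remains translatable.

Complete proofs appear in the appendix.

## 2 Beyond Satisfaction and Expectation

**Example 1 (Which clock?).** A server alternates between good and bad states. Let $X$ be the long-run fraction of time in good states. An observer keeps a *loss* and a *clock*. It scores one minus their long-run ratio if the clock diverges, and zero otherwise.

- **Satisfaction.** The clock ticks at each visit to a good state and there is no loss. The score is one exactly when good states recur.
- **Expectation.** The clock always runs and loss accrues in bad states. The score is $X$.
- **Risk aversion.** The same, but the clock runs twice as fast in good states. The score is $2X/(1+X)$.

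A designer might prefer $\sqrt X$, $X^2$, or $\min(X,1/2)$. In a fully labelled CTMDP, each has a memoryless optimal schedule: maximize $X$ within each end component, then choose among the components. Nevertheless, we will see that none of these three has a reward translation.

## 3 Preliminaries

**Environments.** A *timed word* over a finite alphabet $\Sigma$ is a sequence $(a_0,t_0)(a_1,t_1)\cdots$ of letters and positive delays. An *objective* is a bounded Borel function on timed words.

An *environment* is a finite CTMDP with an initial distribution and a partial labelling of its states by $\Sigma$. Entering a labelled state emits its letter, and $t_j$ is the time between emissions $j$ and $j+1$. Unlabelled states are *silent*. They allow, for example, uniformization without changing the word. We assume that labelled states recur almost surely from every state under every schedule. Time before the first emission is ignored.

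Schedules may depend on the timed history. A *pure* schedule is deterministic and stationary. A *finite-memory* schedule has finitely many memory states and does not read delays.

**Chains.** A *chain* has finitely many labelled states, an initial distribution, and finitely many transitions, possibly parallel. Each transition has a positive probability and a *phase-type* delay, that is, a delay distributed as the absorption time of a finite continuous-time Markov chain.

An environment under a finite-memory schedule yields a chain. Conversely, by uniformization, every chain is realized by a one-action environment with the same labelled states. We write $C_s$ for the chain $C$ started in $s$. A *mixture* is a disjoint union of chains with a mixed initial distribution. BSCC abbreviates bottom strongly connected component.

Two objectives are *equivalent* if they agree almost surely under every chain.

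**Reward Automata.** Let $\mathcal A$ be a complete nondeterministic finite automaton with initial state $q_0$. Parallel transitions are allowed. A *tuning* gives each transition $e$

- a lump reward $r_0(e)\in\mathbb R$ and a reward rate $r_1(e)\in\mathbb R$;
- a survival probability $\zeta(e)\in[0,1]$ and a discount rate $\alpha(e)\in(0,1]$.

At each emission the learner chooses a transition on the emitted letter. Put $[t]_\alpha=\int_0^t\mathrm e^{-\alpha u}du$. A step with transition $e$ and delay $t$ has reward and discount factor

$$r(e,t)=r_1(e)[t]_{\alpha(e)}+r_0(e)\mathrm e^{-\alpha(e)t},\qquad \gamma(e,t)=\zeta(e)\mathrm e^{-\alpha(e)t}.$$

The return is $\sum_j\Gamma_jr(e_j,t_j)$, where $\Gamma_j=\prod_{i<j}\gamma(e_i,t_i)$. We also work with costs, writing $c=-r$, $c_0=-r_0$, and $c_1=-r_1$. A delay law $\nu$ in place of $t$ denotes the expectation over $\nu$.

This model includes both schemes of Falah et al. In particular, their rewarding sink amounts to the lump reward $(1-\zeta)/\alpha$. Reading discounting as termination makes the product $\mathcal M\times\mathcal A$ a finite MDP that terminates under every schedule. It therefore has pure optimal schedules, and its values satisfy the Bellman equations (Puterman 1994).

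## 4 Problem Statement

**Translations.** We say that $\mathcal A$ *translates* $f$ if, for every environment $\mathcal M$ and every $\eta>0$, some tuning has the following property. Every pure return-optimal schedule $\sigma$ of $\mathcal M\times\mathcal A$ satisfies

$$\mathbb E_\sigma f\ge\mathbb E_{\sigma'}f-\eta\quad\text{for all finite-memory schedules }\sigma'\text{ of }\mathcal M.$$

This requirement is deliberately weak. Only the automaton is fixed, while the tuning may depend arbitrarily on $\mathcal M$ and $\eta$.

**Problem (Scope of Reward Translation).** *Which objectives are translated by some automaton?*

**Stopwatch Objectives.** A *discounter* $P$ is a complete deterministic automaton whose transitions carry nonnegative parameters with

$$c_0+\zeta\le1,\qquad c_1\le\alpha\le1.$$

Here $\alpha=0$ is allowed. A transition is *neutral* if $\zeta=1$ and $\alpha=0$, in which case it costs nothing. Let $\Sigma_0$ be the set of neutral transitions.

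A *stopwatch* is a finite graph whose edges carry a letter of $\Sigma_0$ and nonnegative numbers $n_0,n_1,d_0,d_1$. An edge taken with delay $t$ adds $n=n_0+n_1t$ to the *loss* and $d=d_0+d_1t$ to the *clock*. The stopwatch is *deterministic* if each vertex has at most one outgoing edge per letter.

Suppose that $P$ takes transitions $x_0x_1\cdots$ on a timed word $w$. A *run* of the stopwatch starts at any vertex and any step $j$, and reads $x_jx_{j+1}\cdots$. It is *valid* if its clock diverges. Its *ratio* is the limsup of accumulated loss divided by accumulated clock. Let $T(w)$ be the infimum of $1$ and the ratios of all valid runs, and put

$$\ell(w)=\sum_{j\ge0}\Gamma_j\,c(x_j,t_j)+\Gamma_\infty T(w).$$

Since $c+\gamma\le1$, we have $0\le\ell\le1$. A *stopwatch objective* is a function $a-b\ell$ with $a\in\mathbb R$, $b\ge0$, and a deterministic stopwatch.

Both semantics of Falah et al. arise with all transitions neutral.

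- **Satisfaction.** Let $P$ be a deterministic max-parity automaton for the language. For each even priority $i$, use one vertex that reads priorities up to $i$, ticks on priority $i$, and has no loss.
- **Expectation.** Let $P$ be the subset automaton. Use one vertex with clock rate $1$, and with loss rate $1$ while the subset contains no accepting state.

The second case needs the subset automaton, as a good-for-MDPs automaton does not suffice in general. Consider a one-letter automaton that may enter either state of a two-cycle with one accepting state. It is good for MDPs and its expectation value is $1$. Its product with a one-state chain has value $1/2$.

**Theorem 1.** *For an objective $f$, the following are equivalent.*

1. *Some automaton translates $f$.*
2. *$f$ is equivalent to a stopwatch objective.*
3. *There are an automaton and a tuning, polynomial in one parameter $\varepsilon$ and independent of the environment, with the following property. In every environment, for all sufficiently small $\varepsilon>0$, every pure return-optimal schedule is exactly optimal for $f$ among finite-memory schedules.*

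Clearly (3) implies (1). Section 5 shows that (2) implies (3), and Section 6 shows that (1) implies (2).

## 5 From Stopwatches to Rewards

**The Automaton.** Fix a discounter $P$ and a deterministic stopwatch $D$. The states of $\mathcal A$ are the states $p$ of $P$ and the pairs $(p,v)$ with $v$ a vertex of $D$. Each transition $x:p\to p'$ of $P$ gives rise to the following transitions on the same letter:

- a *waiting* transition from $p$ to $p'$;
- for each edge $e:v\to v'$ of $D$ reading $x$, *measuring* transitions from $p$ and from $(p,v)$ to $(p',v')$;
- a *quitting* transition from each $(p,v)$ to $p'$.

**Reward Function.** Rewards are the negatives of the following costs.

| Transition | $\zeta$ | $\alpha$ | $c_0$ | $c_1$ |
|---|---|---|---|---|
| waiting, $\alpha(x)>0$ | $\zeta(x)$ | $\alpha(x)$ | $c_0(x)$ | $c_1(x)$ |
| waiting, $\alpha(x)=0$ | $\zeta(x)$ | $\beta$ | $c_0(x)$ | $\beta$ |
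| measuring | $1-\varepsilon d_0(e)$ | $\varepsilon d_1(e)+\beta$ | $\varepsilon n_0(e)$ | $\varepsilon n_1(e)+\beta$ |
| quitting | $0$ | $1$ | $1$ | $1$ |

While the learner measures, the clock drives the discounting, so the discounted loss approaches the ratio. Quitting costs exactly $1$.

**Theorem 2.** *Put $\beta=\varepsilon^2$. In every environment, for all sufficiently small $\varepsilon$, every pure return-optimal schedule minimizes $\mathbb E\ell$ among all schedules.*

The proof is in Appendix B. Equivalent objectives have equal expectations under finite-memory schedules, so (2) implies (3).

## 6 From Rewards to Stopwatches

Suppose that $\mathcal A$ translates $f$, and put $F(C)=\mathbb E_Cf$. If $F$ is constant, then $f$ is equivalent to a constant by Lemma 8 in Appendix A. Assume otherwise.

The proof rests on one observation. The value $F(C)$ depends only on the law of the timed word, but the learner also sees the state of $C$. That state can reveal future letters and delays without changing the law. Hence *foresight cannot help the learner*.

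**One Tuning for All Chains.** We first combine the tunings into a single tuning over an ultrapower ${}^*\mathbb R$ of the reals. An element is *finite* if its absolute value is bounded by a real. It is *appreciable* if it is finite and not infinitesimal. We write $\operatorname{st}$ for the standard part, and $\approx$ and $\lesssim$ for equality and inequality up to an infinitesimal. Chains always have real parameters.

**Lemma 3.** *There is a tuning over ${}^*\mathbb R$ with $c_0,c_1\ge0$ whose optimal costs $W_q(C)$, from automaton state $q$, satisfy $W_{q_0}(C)\approx\sup F-F(C)$ for every chain $C$.*

**The Discounted Part.** Since foresight cannot help, one first transition is optimal for all futures. This yields a discounter. Call a chain *neutral* if it is irreducible, is labelled by $\Sigma_0$, and emits only paths of $P$.

**Lemma 4.** *There are a discounter $P$, a real $b>0$, and a map $\Phi$ from neutral chains to $[0,1]$, depending only on their stationary laws, such that for every chain $C$,*

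$$\sup F-F(C)=b\,\mathbb E_C\Big[\sum_j\Gamma_jc(x_j,t_j)+\Gamma_\infty\Phi(B_\infty)\Big].$$

*Here $B_\infty$ is the BSCC of $C\times P$ that is eventually entered. If it is not neutral, then $\Gamma_\infty=0$ almost surely.*

**The Long-Run Part.** Let $B$ be a neutral chain and let $N$ be a graph with edge letters in $\Sigma_0$. A *lift* of $B$ to $N$ is an irreducible chain that emits paths of $N$ and whose timed word of letters has the stationary law of $B$. A lift may use foresight.

A lift is *positional* if it is a BSCC of $B\times N$ under a rule that picks an edge from the current state and vertex. For a lift to a stopwatch, $\bar n$ and $\bar d$ denote the stationary one-step means.

**Lemma 5.** *There is a stopwatch $N$, possibly nondeterministic, such that for every neutral chain $B$:*

- **(S)** *every lift satisfies $\bar n\ge\Phi(B)\bar d$;*
- **(A)** *some positional lift satisfies $\bar n=\Phi(B)\bar d$ and $\bar d>0$.*

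**Determinization.** The rule in (A) depends on $B$, and there are infinitely many chains. To obtain finitely many rules, we perturb $B$ by rare excursions to states that reveal only the current letter and an element of a fixed finite monoid. On these states the rule is a deterministic automaton of bounded size.

This automaton attains $\Phi(B)$ on $B$ itself, unless its clock stops. In that case we show that $\Phi(B)$ is one of finitely many constants, and that a deterministic automaton can certify the constant.

**Lemma 6.** *There is a deterministic stopwatch for which $T=\Phi(B)$ almost surely under every neutral chain $B$.*

Lemmas 3–5 are proved in Appendix C, and Lemma 6 in Appendix D. Lemmas 4 and 6 give $\mathbb E_Cf=\mathbb E_C[\sup F-b\ell]$ for every chain. Lemma 8 turns this into equivalence, which completes the proof of Theorem 1.

## 7 Risk-Sensitive Expectation Semantics

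Let $\Sigma=\{\mathtt{good},\mathtt{bad}\}$, and let $X$ be the liminf of the fraction of time spent on $\mathtt{good}$.

**Corollary 7.** *Let $u:[0,1]\to\mathbb R$ be continuous. Then $u(X)$ is translatable if and only if, on $(0,1)$, the function $u$ is a maximum of finitely many linear-fractional functions with no pole in $(0,1)$. The condition is necessary for every bounded Borel $u$.*

The proof is in Appendix E. Thus $2X/(1+X)$ and $\max(X,1/2)$ are translatable. The objectives $X^2$, $\sqrt X$, $1-\mathrm e^{-X}$, and $\min(X,1/2)$ are not, and neither is the indicator of $X\ge1/2$.

## 8 Conclusion

Satisfaction and expectation are two ways of running a stopwatch. Stopwatches, preceded by ordinary discounting, account for everything that finite-state reward translation can express.

The theorem concerns a fixed automaton whose only random move is termination. It does not cover machines that grow with the environment (Le et al. 2024) or that change state at random (Kazemi et al. 2025). The proof also uses silent states and is not effective. Classifying probabilistic machines, and computing the stopwatch of a given reward scheme, are natural next problems.

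# Appendix

## A Facts About Chains

**Lemma 8.** *If an objective $g$ has $\mathbb E_Cg=0$ for every chain $C$, then $g=0$ almost surely under every chain.*

*Proof.* Fix $m$ letters and a chain $C_s$. Let $h(t_0,\dots,t_{m-1})$ be the expectation of $g$ on this timed prefix followed by a sample of $C_s$. Giving the prefix exponential delays shows that the Laplace transform of $h$ vanishes, so $h=0$ almost everywhere. Phase-type laws have densities. Hence, in any chain, the conditional expectation of $g$ given the first $m$ transitions and delays is zero. Martingale convergence finishes the proof. ∎

**Lemma 9.** *Let the transitions of an irreducible chain have expected costs $c\ge0$ and expected discount factors $\gamma\in[0,1)$. Let $\bar c$ and $\bar\delta$ be the stationary means of $c$ and $1-\gamma$. The expected discounted cost from any state $g$ is*

$$J(g)=\frac{\bar c}{\bar\delta}\big(1+O(\bar\delta)\big),$$

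*where the constant depends only on the transition probabilities.*

*Proof.* Running from $g$ until another state $g'$ is hit gives $J(g)\le O(\bar c)+J(g')$. So all values of $J$ lie within $O(\bar c)$ of each other. Now average the equations $J(g)=\mathbb E[c+\gamma J(\text{next state})]$ against the stationary distribution. This gives $\bar c=\mathbb E[(1-\gamma)J(\text{next state})]$, so $\bar c/\bar\delta$ is a weighted average of values of $J$. ∎

The bound is uniform in $c$ and $\gamma$, so it also holds when they lie in ${}^*\mathbb R$.

**Refinements.** The following operations turn an irreducible chain into a finite chain with the same law of timed words.

- **(R1)** Record finitely much information about the past.
- **(R2)** Announce the next $m$ transitions in the state.
- **(R3)** Given a state $o$ and a morphism from words to a finite monoid, announce the image of the word strictly between the current state and the next visit to $o$.
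- **(R4)** Given finitely many positive rationals, split a transition into parallel ones so that each rational is the mean delay of one of them.

For (R2) and (R3), condition the transition probabilities on the announcement, as in Courcoubetis and Yannakakis (1995). Earlier announcements are determined by the past path and the current announcement, so the Markov property is preserved.

For (R4), uniformize the delay at a large rate $\Lambda$. Every number $j$ of jumps that is at least the number of phases has positive probability. Given $j$, the delay is Erlang with mean $j/\Lambda$. Choose $\Lambda$ so that all the given rationals have this form. The delay conditioned on the remaining values of $j$ is again phase-type.

After refining, we always pass to a reachable BSCC. Its stationary word law is shift-invariant and absolutely continuous with respect to the original stationary law. The latter is ergodic, so the two are equal.

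## B Proofs from Section 5

*Proof of Theorem 2.* We first let $\varepsilon\to0$ and $\beta/\varepsilon\to0$ in any manner.

**Pure schedules.** Fix a pure schedule $\sigma$ of the product. In a BSCC of measuring transitions, let $\bar t$ be the mean delay. By Lemma 9 the cost there is

$$(1+o(1))\,\frac{\varepsilon\bar n+\beta\bar t}{\varepsilon\bar d+\beta\bar t}.$$

This tends to $\bar n/\bar d$ if $\bar d>0$, and to $1$ or $\infty$ otherwise. Transient measuring steps have vanishing cost and discounting.

The cost of waiting forever lies in $[0,1]$ and tends pathwise to $\sum_j\Gamma_jc(x_j,t_j)+\Gamma_\infty$, computed in $P$. To see this, write one minus the cost as the discounted sum of the nonnegative terms $1-c-\gamma$, and use monotone convergence.

Thus the cost of $\sigma$ has a limit $L(\sigma)\in[0,\infty]$. In each case the limiting charge is at least the remaining part of $\ell$, so $\mathbb E_\sigma\ell\le L(\sigma)$. There are finitely many pure schedules. Hence the optimal cost tends to $\min_\sigma L(\sigma)$, and eventually every pure optimal schedule attains this minimum.

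It remains to prove $\min_\sigma L(\sigma)\le\mathbb E_{\sigma'}\ell$ for an arbitrary schedule $\sigma'$ of the environment.

**Simulating $\sigma'$.** Fix $\eta\in(0,1)$. Define $T_j$ like $T$, using only runs that start at step $j$. Then $T_j\downarrow T$, so we can choose $j$ with $\mathbb E(T_j-T)\le\eta$.

Define a random variable $\xi$ with finite range as follows. If $T_j=1$, let $\xi$ be "wait". Otherwise let $\xi=(v,\theta)$, where $v$ starts a best run at step $j$ and $\theta$ is the least multiple of $\eta$ strictly above $T_j$. By martingale convergence, for some $j'\ge j$ there is a prediction $\xi'$, based on the history at step $j'$, with $\Pr(\xi'\ne\xi)\le\eta$.

Play $\sigma'$ and wait until step $j'$. If $\xi'=(v,\theta)$ and the predicted run can be continued, measure along it. Otherwise wait forever.

The *excess* is the loss minus $\theta$ times the clock. It is accumulated continuously from step $j'$, with lumps added at the ends of steps. Quit when the run cannot be continued, or at the first emission after the excess has exceeded a constant $K$.

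If the prediction is right, the excess along the run is bounded above. So for large $K$ the probability of quitting after a right prediction is at most $\eta$. Let $Y\ge0$ be the supremum of the excess before quitting. The conditional expected time to the next emission is uniformly bounded, so $\mathbb EY<\infty$. Neither the schedule nor $Y$ depends on $\varepsilon$ or $\beta$.

**Its cost.** On a measuring path, let $\Gamma$ be the discount accumulated since step $j'$, read as a survival probability. Then $\chi=\varepsilon\int\Gamma\,\mathrm d(\text{clock})$ is the probability of termination by the clock. Since $\Gamma$ is nonincreasing and at most $1$, Abel summation gives

$$\varepsilon\int\Gamma\,\mathrm d(\text{loss})\le\theta\chi+\varepsilon Y.$$

The $\beta$-costs and the cost of quitting add up to at most $1-\chi$. The cost from step $j'$ is therefore at most $\theta\chi+(1-\chi)+\varepsilon Y\le2+\varepsilon Y$.

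If the prediction is right and the schedule never quits, the clock diverges, and so $\chi\to1$ as $\beta\to0$. On such a path all transitions of $P$ from step $j$ on are neutral. By the reverse Fatou lemma, the limsup of the expected cost as $\beta\to0$ is at most

$$\mathbb E_{\sigma'}\ell+6\eta+\varepsilon\,\mathbb EY.$$

Let $\varepsilon\to0$, taking $\beta$ small enough each time, and then let $\eta\to0$. ∎

## C Proofs from Section 6

### Proof of Lemma 3

**Order.** Let $I$ be a nonempty finite set of pairs $(C,C')$ with $F(C)>F(C')$. Consider the environment that silently draws a pair and lets the learner choose one of its two chains. For small $\eta$, a tuning as in the definition of translation must give $C$ a strictly larger optimal return than $C'$ in every pair.

Take an ultrafilter on the sets $I$ that contains $\{I':I'\supseteq I\}$ for every $I$. The tunings define a tuning over the corresponding ultrapower ${}^*\mathbb R$. Its optimal returns $V(C)$ are computed coordinatewise, and $F(C)>F(C')$ implies $V(C)>V(C')$.

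**Values.** Both $F$ and $V$ are affine on mixtures, so the von Neumann–Morgenstern argument applies. Fix chains with $F(C_0)<F(C_1)$. Scale the rewards by a positive factor and choose $v\in{}^*\mathbb R$ so that $V-v$ agrees with $F$ on $C_0$ and $C_1$.

Let $y<F(C)$ be real. For a small real $\lambda>0$ there is $\mu\in[0,1]$ with

$$\lambda y+(1-\lambda)\tfrac{F(C_0)+F(C_1)}2=(1-\mu)F(C_0)+\mu F(C_1).$$

The mixture $\lambda C+\frac{1-\lambda}2(C_0+C_1)$ then beats $(1-\mu)C_0+\mu C_1$ under $F$, and hence under $V$. This gives $V(C)-v>y$. The symmetric argument yields $V(C)-v\approx F(C)$.

**Nonnegative costs.** For an integer $H\ge1$, let $h_H(q)$ be the optimal return when the learner also chooses the letters and gives each delay the law $\mathrm{Exp}(H)$ or $\mathrm{Exp}(1/H)$. It is attained on one of finitely many lasso-shaped chains, so

$$h_H(q_0)\le v+\sup F+1/H.$$

In coordinate $I$, take the largest $H\le|I|$ for which this inequality holds, or $1$ if there is none. This defines an infinite $H$ for which it still holds. Put $h=h_H$.

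Use $h$ as a shaping potential (Ng, Harada, and Russell 1999). For $e:q\to q'$, set

$$c(e,t)=h(q)-r(e,t)-\gamma(e,t)h(q').$$

Since $1=\mathrm e^{-\alpha t}+\alpha[t]_\alpha$, this has the form $c_1[t]_\alpha+c_0\mathrm e^{-\alpha t}$. By telescoping, the optimal cost is $h(q_0)-V(C)$.

The Bellman inequalities for $h$ give $c_1+Hc_0\ge0$ and $c_1+c_0/H\ge0$. So a negative coefficient is at most $1/H$ times the other coefficient in absolute value. For each phase-type law $\nu$, both $\mathbb E_\nu[t]_\alpha$ and $\mathbb E_\nu\mathrm e^{-\alpha t}$ are appreciable, because $\alpha\le1$. Hence $c(e,\nu)\ge0$, and replacing negative coefficients by zero multiplies $c(e,\nu)$ by a factor $\approx1$.

It follows that $h(q_0)\ge V(C)$ for all $C$, and so $h(q_0)-v\approx\sup F$. After the replacement we therefore have $W_{q_0}(C)\approx\sup F-F(C)$. ∎

### Proof of Lemma 4

For $k\in{}^*\mathbb R_{\ge0}$, call $(q,k)$ *admissible* if $U_{q,k}(C)=\operatorname{st}(kW_q(C))$ is a bounded real function that depends only on the word law of $C$. By Lemma 3, $(q_0,1)$ is admissible.

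**One step.** Fix an admissible pair $(q,k)$ and a letter $a$. Write $a\nu C$ for the chain that emits $a$, waits according to $\nu$, and continues as $C$. Take finitely many pairs $(\nu_i,C_i)$. For each transition $e:q\to q'$ on $a$, put

$$y_i(e)=k\big(c(e,\nu_i)+\gamma(e,\nu_i)W_{q'}(C_i)\big).$$

A uniformly random index $i$ can be revealed before or after the first choice, and the word law is the same. Hence $\sum_i\min_ey_i(e)\approx\min_e\sum_iy_i(e)$. So one transition minimizes every $y_i$ up to an infinitesimal.

There are finitely many transitions, so a single $e$ works for all pairs $(\nu,C)$. For this $e$,

$$U_{q,k}(a\nu C)=\operatorname{st}(kc(e,\nu))+\mathbb E_\nu\big[\mathrm e^{-\operatorname{st}(\alpha(e))t}\big]\operatorname{st}\big(k\zeta(e)W_{q'}(C)\big).$$

Thus $kc_0(e)$ and $kc_1(e)$ are finite, and $(q',k\zeta(e))$ is admissible.

**The discounter.** If admissible pairs $(q,k)$ and $(q,k')$ both have nonzero functions, then $k/k'$ is appreciable and the functions are proportional. Let the states of $P$ be those states $p$ of $\mathcal A$ that have such a pair. Choose $k_p$ so that $U_p=U_{p,k_p}$ has supremum $1$.

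The last display defines a transition $x:p\to p'$ on $a$, with nonnegative real parameters, such that

$$U_p(a\nu C)=c(x,\nu)+\gamma(x,\nu)U_{p'}(C).\tag{1}$$

If the successor function is zero, take $\zeta(x)=0$ and any $p'$. Now let $\nu=\mathrm{Exp}(\lambda)$ and take the supremum over $C$. This gives $c_1+\lambda(c_0+\zeta)\le\alpha+\lambda$ for all $\lambda>0$. Hence $P$ is a discounter, with initial state $q_0$.

**Unrolling.** Each $U_p$ is affine on mixtures and depends only on the word law. So (1) can be iterated along a chain with states $s_m$:

$$U_{q_0}(C)=\mathbb E\Big[\sum_{j<m}\Gamma_jc(x_j,t_j)+\Gamma_mU_{p_m}(C_{s_m})\Big].$$

In a BSCC with a non-neutral transition, $\Gamma_m\to0$ almost surely.

In a neutral chain $B$, let $p(s)$ be the source of the label of $s$. By (1), the function $s\mapsto U_{p(s)}(B_s)$ is harmonic, and hence constant. Call the constant $\Phi(B)$. It is the value of $U_p$ on the stationary law conditioned on starting in $p$, so it depends only on that law. Let $m\to\infty$ and put $b=\sup F-\inf F$. ∎

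### Proof of Lemma 5

For each state $p$ of $P$, form the product of $\mathcal A$ with the neutral transitions of $P$, rooted at $(p,p)$, and multiply its costs by $k_p$. Let $R$ be the disjoint union of these graphs.

A *stem* $\pi$ is a path in $R$ from a root, with a phase-type law on each edge. Write $c(\pi)$ for its expected discounted cost and $\gamma(\pi)$ for its expected discount factor.

Let $g$ be a state of a lift of $B$ to $R$, and let $J(g)$ be the expected discounted cost from $g$. If $\pi$ ends at the source of the label of $g$, then

$$\Phi(B)\lesssim c(\pi)+\gamma(\pi)J(g).\tag{2}$$

Indeed, the right side is the scaled cost of a schedule on the stem followed by the lift. By (1), that chain has $U_p$-value $\Phi(B)$. Call $(\pi,g)$ *tight* if (2) holds with $\approx$.

Fix a neutral chain $B$ and a state $s$. Play a pure optimal schedule on $B_s$ from automaton state $p(s)$. Its scaled cost is $\approx\Phi(B)$. For any $m$, this cost is an average over paths of length $m$, with positive real weights. Each term is $\gtrsim\Phi(B)$, for the reason just given, so each term is $\approx\Phi(B)$.

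We thus obtain a positional lift $G$ and a tight pair $(\pi,g)$ with $g\in G$. All its extensions inside $G$ are also tight. Let $E$ be the set of edges used by $G$, and put

$$c^*=\max_{e\in E}\max(c_0(e),c_1(e)),\qquad\delta^*=\max_{e\in E}\big(1-\zeta(e)+\alpha(e)\big),\qquad\kappa=\gamma(\pi)c^*/\delta^*.$$

By Lemma 9, any lift that uses exactly the edges of $E$ has $J=O(c^*/\delta^*)$.

**Case 1: $\kappa$ is infinitesimal or $\delta^*$ is appreciable.** We claim that $\Phi(B')\le\Phi(B)$ whenever $B'$ has a lift using exactly $E$.

If $\kappa$ is infinitesimal, this follows from (2) and $c(\pi)\lesssim\Phi(B)$.

If $\delta^*$ is appreciable, extend $\pi$ inside $G$ past an edge attaining $c^*$. Tightness now makes $\gamma(\pi)c^*$ finite. Extend further, many times around a cycle through an edge attaining $\delta^*$. This makes $\operatorname{st}\kappa$ arbitrarily small and keeps $c(\pi)\lesssim\Phi(B)$. The claim again follows from (2).

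Consequently, all chains in Case 1 with the same $E$ share one value $\theta_E$. Build a stopwatch from $E$ and a counter that awaits the edges of $E$ in turn. It has $d_0=1$ and $n_0=\theta_E$ when the counter completes a round, and all other coefficients are zero. This stopwatch satisfies (S) for all chains, and (A) for $B$.

**Case 2: $\delta^*$ is infinitesimal and $\kappa$ is not.** On $E$, define

$$n'_i=\operatorname{st}(c_i/c^*),\qquad d_0=\operatorname{st}\big((1-\zeta)/\delta^*\big),\qquad d_1=\operatorname{st}(\alpha/\delta^*).$$

By Lemma 9, every lift within $E$ with $\bar d>0$ has $\delta^*J/c^*\approx\bar n'/\bar d$. For $G$, both means are positive. Tightness therefore makes $\kappa$ and $\gamma(\pi)J(g)$ appreciable. Put

$$n=\operatorname{st}(c(\pi))\,d+\operatorname{st}(\kappa)\,n'.$$

Extending $\pi$ within $E$ changes $c(\pi)$ and $\kappa$ only infinitesimally. So (2) gives (S) for all lifts to this stopwatch, the case $\bar d=0$ being trivial. Tightness gives (A) for $B$.

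To obtain only finitely many such stopwatches, we show that $\pi$ can be taken to be a simple path with all delays $\mathrm{Exp}(1)$.

*Removing cycles.* Suppose $\pi=\pi_1z\pi_2$, where $z$ is a cycle. Let $y_j$ be the right side of (2) for $\pi_1z^j\pi_2$, and let $y=c(\pi_2)+\gamma(\pi_2)J(g)$. Then $y_0,y_2\gtrsim y_1$, and

$$y_2-y_1=\gamma(z)(y_1-y_0)=\gamma(z)\gamma(\pi_1)c(z)-(1-\gamma(z))\,\gamma(\pi_1z)\,y.$$

If $\gamma(z)$ were infinitesimal, this would give $y_2-y_1\lesssim-\gamma(\pi)J(g)$, which is impossible. So $\gamma(z)$ is appreciable, and then $y_0\approx y_1$. We may therefore delete $z$.

*Fixing delays.* Vary the law $\nu$ on one edge of $\pi$. The right side of (2) stays finite, and its standard part is affine in $\operatorname{st}\mathbb E_\nu[t]_\alpha$. This quantity ranges over an open interval, and the affine function attains its minimum at the original law. So the function is constant, and we may take $\nu=\mathrm{Exp}(1)$.

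Both changes preserve tightness and multiply $\gamma(\pi)$ by an appreciable factor, so we remain in Case 2.

Let $N$ be the disjoint union of the finitely many stopwatches from the two cases. ∎

## D Proof of Lemma 6

Fix $N$ as in Lemma 5. The *$\theta$-weight* of a timed path is its loss minus $\theta$ times its clock. An edge is *null* if all four of its coefficients vanish.

### Optimal lifts follow shortest paths

**Claim 1.** *Let $G$ be a lift of a neutral chain $C$ with $\bar n=\theta\bar d$, where $\theta=\Phi(C)$. For every choice of nonnegative delays, each finite path emitted by $G$ has the least $\theta$-weight among the paths of $N$ with the same word and end vertices.*

*Proof.* Suppose that another path is strictly better. By continuity, it is better for some positive rational delays $t_1,\dots,t_m$. By (R4), we may assume that the original path is emitted along transitions with these mean delays.

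Announce the next $m$ transitions. Whenever these particular transitions are about to occur and no replacement is in progress, emit the better path. Replacements have positive frequency, so the resulting lift has $\bar n<\theta\bar d$. This contradicts (S). ∎

### Types

We use a transition monoid in the manner of Büchi (1962). For a word $y$ over $\Sigma_0$, let $\varphi(y)$ consist of three relations:

- the pairs of vertices of $N$ joined by a path reading $y$;
- the pairs joined by a null path reading $y$;
- the pairs of states of $P$ joined by $y$.

Then $\varphi$ is a morphism into a finite monoid.

A neutral chain has *type* $(K,\iota)$ if its states carry *positions* in this monoid such that:

- each transition from a state with position $m$ and letter $a$ leads to position $m\varphi(a)$;
- $K$ is the set of pairs $(m,a)$ that occur;
- some nonempty loop $z$ at a state of position $\iota$ has image $\iota$.

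We view $K$ as a strongly connected deterministic graph on positions. There are finitely many types. In each, $\iota$ is idempotent and the position determines the current state of $P$.

Every neutral chain has a refinement with a type. To see this, let $S$ be the semigroup of images of loops at a state $s_0$. Choose an idempotent $\iota$ in the minimal ideal of $S$. By a standard fact on finite semigroups, $\iota S\iota$ is a group with identity $\iota$. Start at $s_0$ with position $\iota$. The group property lets us return to $(s_0,\iota)$ from every reachable pair.

Next, announce $|z|$ transitions. Place a cut whenever $z$ is about to be followed and at least $|z|$ steps have passed since the last cut. With a bounded counter, the cuts become the visits to a single state $o$ of position $\iota$. Every loop at $o$ reads a word $zy$, and its image is $\iota\varphi(y)=\iota\varphi(zy)=\iota$.

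Thus we may assume that **all loops at $o$ have image $\iota$**. A *block* is a first-return loop at $o$. A vertex $q$ of $N$ is *idle* if $\iota$ joins $q$ to itself by a null path.

**Claim 2.** *Let $C$ be a neutral chain whose loops at a state $o$ all have image $\iota$, and let $q$ be idle. Every cycle of $N$ at $q$ that reads the word of a loop at $o$ has nonnegative $\Phi(C)$-weight, for all delays.*

*Proof.* By (R3), announce the image of the rest of the block. We can then always choose a null edge from which the rest of the block can be read along a null path to $q$. This gives a lift with $\bar n=\bar d=0$ that reads every loop at $o$ along a null cycle at $q$. Apply Claim 1. ∎

### The perturbation

Let $B$ have type $(K,\iota)$ and a state $o$ as above. Define $B_\varepsilon$ as follows.

- For each $(m,a)\in K$, add a *free* state with position $m$ and letter $a$.
- After an $\mathrm{Exp}(1)$ delay, this free state moves to a uniformly random state of position $m\varphi(a)$, free or not.
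- Each transition of $B$ into $o$ is redirected, with probability $\varepsilon$, to a uniformly random free state of position $\iota$.

The chain $B_\varepsilon$ is neutral. Each of its blocks is a block of $B$, followed with probability $\varepsilon$ by a detour whose law does not depend on $\varepsilon$. Its loops at $o$ still have image $\iota$. Put $\theta_\varepsilon=\Phi(B_\varepsilon)$.

**Claim 3.** $\theta_\varepsilon\le\Phi(B)+O(\varepsilon)$.

*Proof.* Let $G_0$ be a lift of $B$ as in (A). If $(o,q)\in G_0$, then $\iota$ joins $q$ to itself. At the start of each block of $B_\varepsilon$, announce whether it will have a detour. If it will not, follow $G_0$. If it will, use (R3) to end the block at the vertex where it began.

The vertices at block boundaries have the same stationary distribution as in $G_0$. So the mean loss and clock per block change by $O(\varepsilon)$. Now apply (S). ∎

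Choose a sequence $\varepsilon\to0$ along which $\theta_\varepsilon$ converges and the positional lift of $B_\varepsilon$ from (A) has a fixed labelled graph $G$. Call the limit $\theta$. Claim 3 gives $\theta\le\Phi(B)$.

Let $Q_o=\{q:(o,q)\in G\}$. Since $G$ is irreducible, $\iota$ joins any two vertices of $Q_o$.

The free states of a given position have the same predecessors in $B_\varepsilon$. At position $\iota$, the state $o$ has these predecessors too. Hence, if one of these states is paired with a vertex $q$ in $G$, then all of them are.

The free states of $G$ therefore define a deterministic stopwatch $D_G$ on pairs $(m,q)$. On a letter $a$ with $(m,a)\in K$, it takes the edge that labels the state $((m,a),q)$ of $G$. This stopwatch can read every path of $K$, and each of its paths is emitted by $G$. Its vertices at position $\iota$ are the pairs $(\iota,q)$ with $q\in Q_o$.

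### Case I: no vertex of $Q_o$ is idle

Run $G$ from $(o,q)$ and $D_G$ from $(\iota,q)$ on the same sample of $B_\varepsilon$. At block boundaries both are in $Q_o$. So some path of $N$ follows $G$ for $j-1$ blocks and ends block $j$ at the vertex reached by $D_G$.

By Claim 1, the $\theta_\varepsilon$-weight of $D_G$ over $j$ blocks is at most that of this path. The latter has expectation $o(j)$. Hence $B_\varepsilon\times D_G$ has a stationary distribution with $\bar n\le\theta_\varepsilon\bar d$.

A limit point of these distributions is stationary for $\varepsilon=0$, where the free states are transient. So some BSCC of $B\times D_G$ has $\bar n\le\theta\bar d$. If $\bar d=0$, all its edges are null and a vertex of $Q_o$ is idle, contrary to assumption. Thus $\bar d>0$, and (S) gives

$$\Phi(B)\le\bar n/\bar d\le\theta\le\Phi(B).\tag{3}$$

### Case II: some $q^*\in Q_o$ is idle

By Claim 2, every cycle of $G$ through $(o,q^*)$ has nonnegative $\theta_\varepsilon$-weight for all delays. The first-return cycle has expected weight zero. So each first-return cycle has weight zero at its mean delays.

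An affine function that is nonnegative on the orthant and vanishes at an interior point is identically zero. Thus all cycles through $(o,q^*)$ have weight zero for all delays. The same holds for every cycle of $G$, since it can be inserted into one through $(o,q^*)$. Some cycle has a positive clock, so $\theta_\varepsilon=\theta$ throughout the sequence.

**The value of $B$ is $\theta$.** Let $G^\circ$ be the part of $G$ over the states and transitions of $B$. Its BSCCs are lifts of $B$ with $\bar n=\theta\bar d$. If one of them has $\bar d>0$, then (S) gives $\Phi(B)\le\theta$.

Otherwise they are all null. Let $Z$ be the set of vertices $q$ such that $(o,q)$ lies in one of them. Every vertex of $Z$ is idle.

For $q\in Z$, follow a shortest path of $G$ from $(o,q)$ to a state $(s,v)$ labelled by a non-null edge. Let $y$ be the word read before that state. It is read along null edges.

Choose a state $\hat s$ of $B$ with the position and letter of $s$, taking $\hat s=s$ if $s$ is not free. From $(s,v)$, move to a $B$-successor of $\hat s$. Then continue within $G^\circ$ to some $(o,q')$ with $q'\in Z$. The word $y''$ read from $(s,v)$ onward labels a path of $B$ from $\hat s$ to $o$.

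Let $y'$ label a path of $B$ from $o$ to $\hat s$, and let $u$ be the word of a block of $B$. Then $\varphi(uy')=\varphi(uy)$, since both equal the position of $s$. There is a null path from $q$ to $v$ on $uy$, so there is also one on $uy'$.

We obtain a path of $N$ from $q$ to $q'$ that reads $uy'y''$, which is the word of a loop of the *unperturbed* chain $B$ at $o$. It has the same non-null edges as the path of $G$ just described.

Iterate $q\mapsto q'$ until a vertex repeats. This gives a cycle of $N$ at an idle vertex, over a loop of $B$, with the same non-null edges as a cycle of $G$. With unit delays, its $\theta$-weight is zero. It has a non-null edge, so its clock is positive. Claim 2, applied to $B$, gives $\Phi(B)\le\theta$.

Hence $\Phi(B)=\theta$. Together with (3), this shows that for **every** chain with a type,

$$\Phi(B_\varepsilon)\to\Phi(B)\quad\text{along some sequence }\varepsilon\to0.\tag{4}$$

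**The value bounds all chains of the same type.** Still in Case II, take a cycle of $G$ through $(o,q^*)$ that has a positive clock with unit delays. Its ratio is $\theta$, and its word $y$ labels a loop of $K$ at $\iota$.

Let $B'$ also have type $(K,\iota)$, and let $u'$ be the word of one of its blocks. Then $u'y$ labels a loop of $B'_\varepsilon$ at its cut state, with $y$ read in free states. Precede our cycle by a null cycle on $u'$. Claim 2 gives $\Phi(B'_\varepsilon)\le\theta$, and (4) gives $\Phi(B')\le\theta$.

Consequently, all chains of type $(K,\iota)$ that fall under Case II share one value $\theta_{K,\iota}$. This value bounds $\Phi$ from above on every chain of that type.

**Certifying the value.** Define a deterministic stopwatch $D_{K,\iota}$ that follows $K$. It ticks, with $d_0=1$ and $n_0=\theta_{K,\iota}$, once the path since the last tick

- has used every edge of $K$, and
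- contains a nonempty factor that starts at position $\iota$ and has image $\iota$.

All other coefficients are zero. Finite memory suffices, since it is enough to store the edges used and the images of the relevant factors.

A lift to $D_{K,\iota}$ with $\bar d>0$ has type $(K,\iota)$, because closing the factor to a loop preserves its image $\iota$. So $D_{K,\iota}$ satisfies (S). It ticks infinitely often on $B$, so $B$ has a lift to it with $\bar d>0$ and ratio $\Phi(B)$.

### Assembling the stopwatch

Each $D_G$ is a subgraph of the product of $N$ with the monoid, so only finitely many occur. Let $D$ be the disjoint union of all the $D_G$ and $D_{K,\iota}$ that occur. Lifts to $D_G$ project to lifts to $N$, so $D$ satisfies (S). By the two cases, every neutral chain $B$ has a lift to $D$ with $\bar d>0$ and ratio $\Phi(B)$.

Run in stationarity, this lift shows that $T\le\Phi(B)$ almost surely under the stationary law of $B$, and hence from every state of $B$.

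Conversely, fix a starting step and a vertex of $D$. Almost surely, the run either cannot be continued or enters a BSCC of $B\times D$. If $\bar d=0$ there, the run is not valid. Otherwise its ratio is $\bar n/\bar d\ge\Phi(B)$, by the ergodic theorem and (S). There are countably many starting steps and vertices, so $T\ge\Phi(B)$ almost surely. ∎

## E Proofs from Section 7

*Proof of Corollary 7.* Suppose that $u(X)$ is translatable. By Theorem 1 it is equivalent to some $a-b\ell$.

For $x\in(0,1)$, consider the chain that alternates $\mathtt{good}$ and $\mathtt{bad}$. Its first $2m$ delays are $\mathrm{Exp}(1)$. The later delays are exponential, with mean $x$ on $\mathtt{good}$ and mean $1-x$ on $\mathtt{bad}$. Its value is $u(x)$ for every $m$.

The run of $P$ on this chain is ultimately periodic. If its period contains a non-neutral transition, then $\mathbb E\Gamma_{2m}\to0$, and so $u$ is constant on $(0,1)$.

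Otherwise, for large $m$, the discounted sum and $\Gamma_\infty$ depend only on the first $2m$ delays. Moreover, $T$ is almost surely the minimum of $1$ and finitely many cycle ratios $\bar n(x)/\bar d(x)$. The cycles do not depend on $x$. Both means are affine in $x$, and $\bar d>0$ on $(0,1)$. Hence $u$ has the stated form.

Conversely, let $u$ be continuous and of this form, and rescale it into $[0,1]$. On $(0,1)$, write $1-u=\min_i\mathsf n_i/\mathsf d_i$ with affine functions $\mathsf d_i>0$ and $\mathsf n_i\ge0$. Take $\mathsf d_i=1$ for constant quotients.

Let $P$ have one state and neutral loops. For each $i$, use one stopwatch vertex. Its loss and clock rates are $\mathsf n_i(1),\mathsf d_i(1)$ on $\mathtt{good}$ and $\mathsf n_i(0),\mathsf d_i(0)$ on $\mathtt{bad}$.

Under any chain, $T=1-u(X)$ almost surely on the event $0<X<1$. If $X\in\{0,1\}$, then almost surely only one letter recurs. A quotient whose clock stops on that letter tends to infinity at that endpoint, so it does not affect the minimum nearby. By continuity of $u$, the equality holds there too. Thus $u(X)$ is equivalent to a stopwatch objective, and Theorem 1 applies. ∎
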